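\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vex}{vex}

\title[Stability of a multi-rate attitude estimator]
{A Short Proof of Almost Global Stability of a Multi-rate Attitude
Estimator under a Step-size Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The stability of the discrete-time multi-rate attitude estimator of Bhatt,
Sanyal and Sukumar is deduced from a single Lyapunov inequality. As in their
analysis, the measurements are free of error and the matrix defining Wahba's
cost is constant with distinct positive eigenvalues. For bounded angular
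velocity and every step size below an explicit threshold, zero estimation
error is shown to be asymptotically stable, with an open and dense domain of
attraction of full measure. The proof treats the exact recursion and uses no
invariance principle, Morse indices or stable manifolds. The threshold replaces
the small-step approximation of the original argument. Two examples show that
the conclusion is false if either the step size or the angular velocity is
unrestricted, and that the threshold is sharp for a body at rest.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

A vehicle usually estimates its orientation by combining a fast rate gyro with
slower sensors of known inertial directions. The estimator runs in discrete
time, so its stability should be established for the recursion that is
implemented. Bhatt, Sanyal and Sukumar \cite{source} derived such a recursion
from the discrete Lagrange-d'Alembert principle. Their main result
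\cite[Theorem 5.1]{source} states that, without measurement errors, zero
estimation error is asymptotically stable and attracts a dense open set of
initial errors. This article gives a short, self-contained proof of that result
under an explicit form of its small-step assumption.

The least-squares cost for attitude determination is due to Wahba
\cite{wahba}. Its gradient drives the complementary filters of \cite{mahony}
and the continuous-time variational estimator of Izadi and Sanyal
\cite{izadi}. Barrau and Bonnabel \cite{barrau} used the cost as a Lyapunov
function for a discrete-time observer with no velocity state. Zlotnik and
Forbes \cite{zlotnik} analyzed continuous-time observers that pass the gradient
through a linear filter. The recursion studied here appeared in \cite{cdc} and
received its variational interpretation in \cite{source}. A version for pose
estimation is given in \cite{pose}.

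The stability arguments in \cite{cdc,source}, which are the only ones we know
for this recursion, follow the plan of \cite{izadi}. They quote two lemmas on
the Morse structure of the cost and show that an energy is nonincreasing. They
then identify an invariant set and apply LaSalle's principle. Finally they
count the dimensions of three stable manifolds and argue that these are
embedded. The energy computation merges two noncommuting exponentials and
truncates the result, and the authors of \cite{source} caution that the
truncation needs a small step size $h$. Moreover, the error equations depend on
time through the motion of the body, so the autonomous invariance principle and
stable manifold theorem do not apply to them directly.

In the present work one square is added to the energy, which makes it decrease
strictly along the exact recursion away from the equilibria. Summing this
inequality gives convergence. Its quadratic part at an undesired equilibrium
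shows that the states trapped there meet each line of a parallel family at most
once, so they form a null set. A Jacobian evaluated at one point carries this
back to the initial time. Beyond calculus, the proof needs only Fubini's
theorem and the fact that a nonzero analytic function vanishes on a null set.

The statement printed in \cite{source} carries no condition on $h$, and read
literally it is false. We prove all of its conclusions, for all of its gains,
under condition \eqref{eq:step}. For any bounded angular velocity this
condition holds once $h$ is small enough.

The general techniques are known. Adding a cross term to a mechanical energy is
classical; see \cite{bullo}, and also \cite{zlotnik} for observers and
\cite{kong} for a modified energy for discrete momentum methods on Lie groups.
Indefinite quadratic forms on differences of orbits are used by Lewowicz
\cite{lewowicz} and Zgliczy\'nski \cite{zgl}. Pulling back a local null set is
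the usual last step in proofs of saddle avoidance \cite{lee}. Mu\c{s}at and
Boumal \cite{musat} do this for time-varying maps whose Jacobians are nonzero
almost everywhere, after obtaining the local null set by graph transforms,
which are not needed here. The contribution of this article is the Lyapunov
function \eqref{eq:V}, its exact estimate, and its use for both convergence and
density.

Section \ref{sec:2} proves the required facts about Wahba's cost. Section
\ref{sec:3} recalls the kinematics and the measurement model, and Section
\ref{sec:4} derives the error equations. The theorem is stated and proved in
Section \ref{sec:5}. Section \ref{sec:6} contains the two counterexamples, and
Section \ref{sec:7} concludes.

\section{Problem formulation and Notation}\label{sec:2}

\subsection{Notation and Preliminaries}

For $x\in\bR^3$, let $x^\times$ be the matrix of $y\mapsto x\times y$, and let
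$\vex(x^\times)=x$. We abbreviate $\exp(x^\times)$ to $e^x$. This is the
rotation about $x$ through the angle $|x|$, so $|e^xy-y|\le|x||y|$. For
$R\in\SO$ we have $Rx^\times R\T=(Rx)^\times$ and $Re^xR\T=e^{Rx}$. The
operator norm is $\|\cdot\|$. A set is \emph{null} if it has Lebesgue measure
zero in every chart. A real-analytic function on a connected analytic manifold
either vanishes identically or has a null zero set \cite{mityagin}.

\subsection{Wahba's cost function for exact measurements}

Let the columns of $E$ be the known inertial directions and let $W$ be a
symmetric positive definite weight matrix. As in the stability analysis of
\cite{source}, the matrix $K=EWE\T$ is constant, with eigenvalues
$d_1>d_2>d_3>0$. Choose the inertial axes $a_1,a_2,a_3$ so that
$K=\mathrm{diag}(d_1,d_2,d_3)$, and put
\[
 \lambda_j=\tr K-d_j,\qquad \lambda=\max_j\lambda_j=d_1+d_2 .
\]
If $R$ is the attitude and $\hat R$ its estimate, the attitude error is
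$Q=R\hat R\T$. Wahba's cost and its negative gradient are
\[
 \cU(Q)=\tr\big((I-Q)K\big)=\sum_j d_j(1-Q_{jj}),\qquad
 s(Q)=\vex(KQ\T-QK).
\]
Thus $\cU(Q)>0$ unless $Q=I$. For rotations about the axes, substitution gives
\begin{equation}\label{eq:axis}
 \cU(e^{\phi a_j})=\lambda_j(1-\cos\phi),\qquad
 s(e^{\phi a_j})=-\lambda_j\sin\phi\;a_j .
\end{equation}
Part (b) of the next lemma is well known \cite{izadi,mahony}.

\begin{lemma}\label{lem:cost}
Let $H(Q)=\tr(QK)I-QK$.
\begin{enumerate}
\item[(a)] If $\dot Q=x^\times Q$, then $\dot\cU=-x\cdot s$ and
$\dot s=-H(Q)x$. Moreover, $\|H(Q)\|\le\lambda$.
\item[(b)] The zeros of $s$ are $I$ and $Q^j=e^{\pi a_j}$, $j=1,2,3$, and $H$
is invertible at each of them.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both derivatives follow from $y\cdot s=\tr(y^\times QK)$ and
$y^\times x^\times=xy\T-(x\cdot y)I$. For unit vectors $x,y$, the matrix
$M=y^\times x^\times Q$ is singular and $\|M\|\le1$, so $|\tr M|\le2$. Hence
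\[
 |y\cdot Hx|=|\tr(MK)|
 =|d_3\tr M+(d_1-d_3)M_{11}+(d_2-d_3)M_{22}|\le d_1+d_2 .
\]

(b) If $s(Q)=0$, then $QK$ is symmetric, so $QK^2Q\T=(QK)\T(QK)=K^2$. Since
$K^2$ has distinct diagonal entries, $Q$ is diagonal. The four diagonal
rotations are the listed ones. At each of them $s=0$, and $H$ is diagonal with
entries of the form $\pm d_p\pm d_q\ne0$, $p\neq q$.
\end{proof}

\section{Discrete attitude kinematics and multi-rate measurements}\label{sec:3}

Following \cite{source}, the attitude and the body angular velocity at the gyro
instants $t_0+ih$, $i\ge0$, are related by
\begin{equation}\label{eq:kin}
 R_{i+1}=R_i\,e^{\frac h2(\Omega_i+\Omega_{i+1})}.
\end{equation}
At each instant the estimator receives a gyro reading $\Omega_i^m$ and a matrix
$\tilde U_i^m$ of body-frame directions. When there is no new direction sample,
the matrix is propagated by
$\tilde U_{i+1}^m=e^{-\frac h2(\Omega^m_i+\Omega^m_{i+1})}\tilde U_i^m$.

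Integer, time-varying and non-integer ratios of the sampling rates are
considered in \cite{source}. In all three cases the \emph{absence of
measurement errors} enters the stability theorem as the identities
\begin{equation}\label{eq:exact}
 \Omega_i^m=\Omega_i,\qquad \tilde U_i^m=R_i\T E\qquad(i\ge0),
\end{equation}
and we use the term in the same sense. For exact samples taken at gyro
instants, starting at $t_0$, \eqref{eq:exact} follows from \eqref{eq:kin} by
induction. For a sample taken between gyro instants, it includes the
requirement that the sample be carried to the next instant without error. The
sampling pattern plays no further role.

\section{The discrete-time estimator and its error equations}\label{sec:4}

Fix gains $m,l,k_p>0$. Let $L_i=EW(\tilde U_i^m)\T$ and
$S_i=\vex(L_i\T\hat R_i-\hat R_i\T L_i)$. The variational filter of
\cite{source} is defined by
\begin{equation}\label{eq:est1}
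 \hat\Omega_i=\Omega_i^m-\omega_i,\qquad
 \hat R_{i+1}=\hat R_i\hat F_i,\qquad
 \hat F_i=e^{\frac h2(\hat\Omega_i+\hat\Omega_{i+1})},
\end{equation}
together with the following momentum equation and dissipation torque, for
$i\ge1$:
\begin{align*}
 m(\omega_{i+1}+\omega_i)
 &=\hat F_i\T\big\{m(\omega_i+\omega_{i-1})+\tfrac h2S_i-\tfrac h2\tau_i\big\},\\
 h\tau_i&=2m(\omega_i+\omega_{i-1})+hS_i
 -\tfrac{2m}{m+l}\hat F_i\,(2m\omega_i+k_phS_i).
\end{align*}
With this torque the expression in braces equals
$\frac m{m+l}\hat F_i(2m\omega_i+k_phS_i)$. The momentum equation therefore
reduces to
\begin{equation}\label{eq:est2}
 \omega_{i+1}=\frac{(m-l)\omega_i+k_phS_i}{m+l},
\end{equation}
which is also used for $i=0$. This proves the algebraic assertion of
\cite[Theorem 5.1]{source}.

For the stability assertion we pass to the inertial frame. Put
\[
 \rho=\frac{m-l}{m+l},\qquad \gamma=\frac{k_ph^2}{2l},\qquad
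 w_i=\frac h\gamma R_i\omega_i,\qquad
 b_i=\frac h2R_i(\Omega_i+\Omega_{i+1}).
\]
With a state $(Q,w)\in\SO\times\bR^3$ we associate the vectors
\begin{equation}\label{eq:szu}
 s=s(Q),\qquad z=w-s,\qquad u=s+\tfrac{1+\rho}2\,z .
\end{equation}

\begin{proposition}\label{prop:error}
Under \eqref{eq:kin} and \eqref{eq:exact}, the errors of the estimator
\eqref{eq:est1}--\eqref{eq:est2} satisfy
$(Q_{i+1},w_{i+1})=\Phi_{b_i}(Q_i,w_i)$, where
\begin{equation}\label{eq:Phi}
 \Phi_b(Q,w)=\big(e^be^{\gamma u-b}Q,\;e^b(s+\rho z)\big).
\end{equation}
\end{proposition}

\begin{proof}
Since $L_i=KR_i$, we have $R_iS_i=s(Q_i)$. So \eqref{eq:est2} reads
$\frac h\gamma R_i\omega_{i+1}=s_i+\rho z_i$. The mean of this vector and $w_i$
is $u_i$, whence
$\frac h2R_i(\hat\Omega_i+\hat\Omega_{i+1})=b_i-\gamma u_i$ and
$R_i\hat R_{i+1}\T=e^{\gamma u_i-b_i}Q_i$. Now use $R_{i+1}=e^{b_i}R_i$.
\end{proof}

\section{Stability of the filter from a strict Lyapunov function}\label{sec:5}

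For a given motion of the body, the domain of attraction is the set of initial
errors $(Q_0,\omega_0)$ for which $(Q_i,\omega_i)\to(I,0)$.

\begin{theorem}\label{thm:main}
Let $K$ be constant with distinct positive eigenvalues, and let $m,l,k_p>0$
with $l\ne m$. Assume \eqref{eq:kin} and \eqref{eq:exact}. Suppose that
$|\Omega_i|\le\bar\Omega$ for all $i$, where $\bar\Omega>0$, and that
\begin{equation}\label{eq:step}
 r:=\frac{k_p\lambda h^2}{4l}
 +\Big(1+\frac12\max\Big\{\frac ml,\frac lm\Big\}\Big)h\bar\Omega<1 .
\end{equation}
Then the estimator \eqref{eq:est1}--\eqref{eq:est2} is asymptotically stable at
$(Q,\omega)=(I,0)$. Its domain of attraction is open and dense in
$\SO\times\bR^3$, and has a null complement.
\end{theorem}

Write $\theta=h\bar\Omega$, $\kappa=\gamma\lambda+\theta$ and
$\sigma=1-|\rho|$. Then $|b_i|\le\theta<1$ and $r=\kappa/2+\theta/\sigma$.
Define
\begin{equation}\label{eq:V}
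 V(Q,w)=\frac1\gamma\,\cU(Q)+\frac m{4l}|w|^2+\frac\theta{4\kappa}|z|^2 .
\end{equation}
The first two terms are the energy $k_p\cU+\frac m2|\omega|^2$ of
\cite{source}, divided by $k_p\gamma$. By \eqref{eq:Phi}, $w$ is a rotated
moving average of $s$, and the third term measures how far it lags behind $s$.

\begin{lemma}\label{lem:descent}
If $r<1$, there is $c>0$ such that, for all $(Q,w)$ and all $|b|\le\theta$,
\begin{equation}\label{eq:descent}
 V(\Phi_b(Q,w))-V(Q,w)\le-c\,\big(|s(Q)|^2+|w|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let a superscript $+$ denote the value after the step, and $\Delta$ the
increment. The path $Q(t)=e^{tb}e^{t(\gamma u-b)}Q$, $0\le t\le1$, joins $Q$ to
$Q^+$ and satisfies $\dot Q(t)=\gamma(e^{tb}u)^\times Q(t)$. Lemma
\ref{lem:cost}(a) and the bound $|s|\le|u|+|z|$ give
\begin{equation}\label{eq:drift}
 |s(Q(t))-e^{tb}s|\le t\,(\gamma\lambda|u|+\theta|s|)\le tg,
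 \qquad g:=\kappa|u|+\theta|z| .
\end{equation}
The three terms of $V$ are controlled by
\begin{align*}
 \tfrac1\gamma\,\Delta\cU
 &=-\int_0^1s(Q(t))\cdot e^{tb}u\,dt\le-s\cdot u+\tfrac12g|u|,\\
 \tfrac m{4l}\,\Delta|w|^2
 &=-\tfrac m{2l}(1-\rho)\,z\cdot u=s\cdot u-|u|^2,\\
 \Delta|z|^2
 &\le\big((1-\sigma)|z|+g\big)^2-|z|^2\le g^2/\sigma-\sigma|z|^2 .
\end{align*}
The first line uses \eqref{eq:drift}. The second uses $|w^+|=|s+\rho z|$ and
\eqref{eq:szu}. The third uses $z^+=\rho e^bz+(e^bs-s^+)$, then
\eqref{eq:drift} at $t=1$, then convexity of the square.

Set $N=2\kappa|u|^2+\theta\sigma|z|^2$, so that $g^2\le rN$ by the
Cauchy--Schwarz inequality. Combining the three lines with
$\frac12g|u|\le\frac12|u|^2+\frac18g^2$, we obtain
\[
 4\kappa\,\Delta V\le rg^2-N\le-(1-r^2)N .
\]
By \eqref{eq:szu}, $N$ is a positive definite quadratic form in $(s,w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
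The vector $w_i$ differs from $\omega_i$ by a rotation and a fixed scale
factor, so we may work with $(Q_i,w_i)$.

\smallskip
\emph{Step 1: Convergence, stability and openness.}
Since $V\ge0$, summing \eqref{eq:descent} shows that $s(Q_i)\to0$ and
$w_i\to0$. Thus $Q_i$ approaches the four zeros of $s$. Also $u_i\to0$, so
$Q_{i+1}-Q_i\to0$. Hence every trajectory converges to $(I,0)$ or to one of the
points $(Q^j,0)$.

The function $V$ has compact sublevel sets and vanishes only at $(I,0)$. The
forward invariant open sets $\{V<\varepsilon\}$ therefore form a neighborhood
base at $(I,0)$, which proves stability. If
$0<\varepsilon<\min_jV(Q^j,0)$, a trajectory tends to $(I,0)$ exactly when it
enters $\{V<\varepsilon\}$. So the domain of attraction is an open set
containing $(I,0)$. Since a null set has dense complement, it remains to show
that the initial states attracted to each $(Q^j,0)$ form a null set.

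\smallskip
\emph{Step 2: The states trapped near $(Q^j,0)$ form a null set.}
Use local coordinates $x=(\xi,w)\in\bR^6$ with $Q=e^\xi Q^j$. The origin is a
fixed point of every $\Phi_b$ and a critical point of $V$. Write
$V(x)=V(0)+P(x)+O(|x|^3)$, where $P$ is a quadratic form. By \eqref{eq:axis},
\begin{equation}\label{eq:neg}
 P(a_j,0)=-\frac{\lambda_j}{2\gamma}+\frac{\theta\lambda_j^2}{4\kappa}<0,
\end{equation}
because $\gamma\lambda_j<\kappa$ and $\theta<1$. With $A_b=D\Phi_b(0)$, the
second-order terms of \eqref{eq:descent} give
\[
 P(A_bx)-P(x)\le-c\,\big(|H(Q^j)\xi|^2+|w|^2\big)\qquad(|b|\le\theta).
\]
The right side is negative definite by Lemma \ref{lem:cost}(b), and $b$ ranges
over a compact set. So there is $\delta>0$, independent of $b$, such that
$P(Ax)\le P(x)$ for all $x$ whenever $\|A-A_b\|\le\delta$. Choose a ball $B$
about $0$ on which $\|D\Phi_b-A_b\|\le\delta$ for all $|b|\le\theta$. Taking
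for $A$ the average of $D\Phi_b$ over the segment from $y$ to $x$, we get
\begin{equation}\label{eq:two}
 P\big(\Phi_b(x)-\Phi_b(y)\big)\le P(x-y)\qquad(x,y\in B).
\end{equation}

Let $Z_n$ be the Borel set of states in $B$ whose trajectories, started at time
$n$, stay in $B$ and tend to $0$. Along two such trajectories $P(x_i-y_i)$ is
nonincreasing by \eqref{eq:two}, and it tends to $0$. Hence $P(x-y)\ge0$ for
all $x,y\in Z_n$. By \eqref{eq:neg}, each line parallel to $(a_j,0)$ meets
$Z_n$ at most once, so $Z_n$ is null by Fubini's theorem.

\smallskip
\emph{Step 3: Return to the initial time.}
A trajectory tending to $(Q^j,0)$ lies in $Z_n$ at some time $n$. It is
therefore enough to show that preimages of null sets under each $\Phi_b$ are
null. Factor $\Phi_b$ as
\[
 (Q,w)\mapsto(Q,u)\mapsto(Q^+,u)\mapsto(Q^+,w^+).
\]
The first two maps are diffeomorphisms. By \eqref{eq:szu} and \eqref{eq:Phi},
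the third is the analytic map given by
\[
 e^{-b}w^+=\Big(1-\frac lm\Big)u+\frac lm\,s(e^vG),
 \qquad v=b-\gamma u,\quad G=e^{-b}Q^+ .
\]
Take $G=e^{\pi a_1/2}$. The function $v\mapsto s(e^vG)$ has zero derivative at
$v=2\pi a_1$: it is constant on the sphere $|v|=2\pi$, and its radial
derivative vanishes by \eqref{eq:axis}. At this point the Jacobian
$\det(\partial w^+/\partial u)$ equals $(1-l/m)^3\ne0$. Being analytic, the
Jacobian vanishes only on a null set. The complement of that set is covered by
countably many open sets on which the map is a diffeomorphism onto its image.
Hence preimages of null sets are null.
\end{proof}

\begin{remark}
The hypothesis $l\ne m$ of \cite{source} was used only in Step 3, and it can be
dropped. If $l=m$, evaluate the Jacobian at $G=I$, $v=0$, where it equals
$\det(\gamma H(I))\ne0$.
\end{remark}

\section{Examples}\label{sec:6}

\subsection{Case-1: The step size is too large}

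Let the body be at rest, so that $b_i=0$. By \eqref{eq:axis} and
\eqref{eq:Phi}, the states $(e^{\phi a_3},\eta a_3)$ form an invariant set, on
which
\[
 \phi^+=\phi+\gamma\,\frac{m\eta-l\lambda\sin\phi}{m+l},\qquad
 \eta^+=\frac{(m-l)\eta-2l\lambda\sin\phi}{m+l}.
\]
The linearization at the origin has determinant $(m-l+l\gamma\lambda)/(m+l)$.
If $k_p\lambda h^2>4l$, this exceeds $1$. An eigenvalue then lies outside the
unit circle, and $(I,0)$ is unstable. If $k_p\lambda h^2<4l$, Theorem
\ref{thm:main} applies with a sufficiently small $\bar\Omega$. Thus the
constant in the first term of \eqref{eq:step} cannot be improved.

\subsection{Case-2: The body rotates too fast}

Let $h$ and the gains be arbitrary, and take $R_0=I$ and
$\Omega_i=(2\pi/h)a_3$. Then $R_i=I$ and $b_i=2\pi a_3$. By \eqref{eq:Phi},
every state $(Q,s(Q))$ with $|\gamma s(Q)-2\pi a_3|=2\pi$ is fixed. This
equation places $s(Q)$ on a sphere through the origin, and $s$ is a local
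diffeomorphism at $I$ by Lemma \ref{lem:cost}. So other fixed points accumulate
at $(I,0)$, which is therefore not asymptotically stable. No step size works
for all angular velocities.

\subsection{Case-3: The published gains}

The three sampling cases simulated in \cite{source} use
$(h,m,l,k_p)=(0.01,1.5,0.3,1)$ or $(0.008,2.5,0.5,10)$. These values give
\[
 r=\lambda/12000+0.035\,\bar\Omega
 \qquad\text{and}\qquad
 r=0.00032\,\lambda+0.028\,\bar\Omega,
\]
respectively. Both satisfy \eqref{eq:step} whenever $\lambda\le1000$ and
$\bar\Omega\le20$ rad/s.

\section{Conclusion}\label{sec:7}

Adding the squared lag $|w-s(Q)|^2$ to the energy of the estimator of
\cite{source} gives a strict Lyapunov function for its exact error equations.
The resulting inequality proves convergence, and its quadratic part takes the
place of stable manifold theory. This establishes almost global asymptotic
stability for error-free measurements, constant $K$ with distinct positive
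eigenvalues, and step sizes and angular velocities satisfying \eqref{eq:step}.
Some restriction of this kind is necessary, although the coefficient of
$h\bar\Omega$ in \eqref{eq:step} is not claimed to be optimal. Measurement
noise and time-varying $K$ lie outside the stability analysis, both here and in
\cite{source}.

\end{document}
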